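\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Jac}{\mathscr J}
\newcommand{\D}{\mathscr D}
\newcommand{\Pol}{\mathscr P}
\newcommand{\Me}{M\bar\otimes M^{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nt}[1]{\|#1\|_2}

\begin{document}
\title[Discrete spectrum and free transport]{Discrete spectrum, rapid decay and free transport at non-critical laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
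Let $X$ be a bounded self-adjoint tuple with Lipschitz conjugate variables whose free Laplacian has discrete spectrum. With no assumption on the sign of the curvature, we prove that $X$ satisfies a Haagerup inequality with every exponent above $3/2$, that its heat semigroup is ultracontractive, and that $W^*(X)$ has the weak$^*$ complete metric approximation property, and hence is strongly solid.

We then extend the perturbative isomorphism theorem of Guionnet and Shlyakhtenko from the semicircular law to every \emph{non-critical} solution of a polynomial Schwinger--Dyson equation. This means that the spectrum is discrete and that an explicit linearized operator has no kernel. Every small perturbation of the potential of bounded degree then has a solution which depends analytically on it and generates the same $C^*$-algebra. In one variable, non-criticality is the classical regularity of the density. It is preserved by free products, so the theorem applies to weakly coupled multi-cut models.
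\end{abstract}
\maketitle

\section{Introduction}

\subsection{Classical Stability of Equilibrium Measures}
For a single random matrix, the stability of the limiting eigenvalue distribution does not depend on convexity of the potential. An equilibrium measure is called \emph{regular} if its density is positive inside its support and vanishes like a square root at the edges, and if the variational inequality is strict off the support. Regular measures persist under perturbation, whatever the number of cuts.

\begin{theorem}[Kuijlaars--McLaughlin \cite{KM}]\label{km}
Let $V$ be a real analytic confining potential on $\mathbb R$ with regular equilibrium measure. For $s$ close to $1$, the equilibrium measure of $sV$ is regular, its support has the same number of intervals, and their endpoints are analytic in $s$.
\end{theorem}

Several non-commuting variables have no density, so this notion of regularity has no direct meaning for them. We show that its role can be played by a condition on the spectrum of the free Laplacian.

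\subsection{Free Transport}
Guionnet and Shlyakhtenko \cite{GS} proved that the free Gibbs law of a small perturbation of the quadratic potential generates the same $C^*$-algebra as a semicircular system. Free transport was then developed for convex potentials by Dabrowski, Guionnet and Shlyakhtenko \cite{DGS} and by Jekel \cite{J}; see also \cite{JLS,JNP}. These constructions connect the given law to the semicircular one. They also use non-commutative functions which can be evaluated on a whole ball of tuples, so that maps can be composed and inverted. Near a general solution of the Schwinger--Dyson equation, neither feature is available.

\subsection{The Spectrum of the Free Laplacian}
Let $\partial$ be the free difference quotient of a tuple $X$, let $\xi$ be its conjugate variables \cite{V}, and let $\Delta=\partial^*\partial$. Following Dabrowski \cite{Dab}, $\xi$ is called \emph{Lipschitz} if its Jacobian $\Jac\xi$ is bounded. Diez \cite{D1} interpreted $\Jac\xi$ as a curvature and proved a free Obata theorem. Returning to a question from \cite{AIM}, he asked when $\Delta$ has discrete spectrum or an ultracontractive semigroup, and he pointed out the lack of a comparison of Dirichlet forms which would transfer discreteness.

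In \cite{D2} he proved that $\Jac\xi\ge c>0$ implies discrete spectrum, with at most exponential growth, and an embedding of $W^*(X)$ in $L(\mathbb F_2)$. There the complete metric approximation property, and with it strong solidity, comes from the embedding and so from positive curvature. Ultracontractivity is known for semicircular systems \cite{Bi,Bo} and passes to their regular transports \cite{D2}. To our knowledge it was open in general even under positive curvature.

\subsection{Outline of the Results}
Suppose that $X$ has Lipschitz conjugate variables. We first show that the spectrum of $\Delta$ is discrete as soon as it is discrete below $6\|\Jac\xi\|$. Theorem~\ref{main1} then shows that discreteness alone gives the analytic properties found by Haagerup for free groups \cite{H,dCH}. Every $f$ with spectral support in $[0,\lambda]$ satisfies
\[
\|f\|\le C_\varepsilon(1+\lambda)^{3/2+\varepsilon}\nt f ,
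\]
and $W^*(X)$ has the weak$^*$ complete metric approximation property. By a theorem of Ozawa and Popa, $W^*(X)$ is then strongly solid.

Our main result, Theorem~\ref{main2}, is a multi-variable counterpart of Theorem~\ref{km}. Let $X$ solve the Schwinger--Dyson equation of a polynomial $V$. Assume that $\Delta$ has discrete spectrum and that $\Delta+\operatorname{Hess}V$ is injective on $L^2(W^*(X))^n$. Then every nearby potential $U$ of bounded degree has a solution $Y_U$, analytic in $U$, with
\[
C^*(Y_U)=C^*(X).
\]
The two Dirichlet forms are comparable, and $Y_U$ satisfies the same two assumptions. The potential need not be convex and $C^*(X)$ need not be the semicircular algebra. We do not claim that the transport is monotone or that the solution is unique.

Both theorems rest on a third-order Bochner inequality. Think of $\partial$ as cutting a function of high energy $\lambda$ into two pieces of energies $\mu_1,\mu_2$. Bounded curvature gives $\mu_1+\mu_2\approx\lambda$, and coassociativity forces the mean of $\mu_1^2+\mu_2^2$ to be about $\frac23\lambda^2$. The gain $\frac23<1$ replaces positive curvature in the spectral Bochner method of \cite{D2}. It yields a self-improving Sobolev inequality, an operator maximum principle, and a proof that $Y_U$ generates the algebra without constructing an inverse map.

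\section{Preliminaries}

\subsection{Tracial von Neumann algebras}
Let $M$ be generated by a bounded self-adjoint tuple $X=(X_1,\dots,X_n)$, with faithful normal tracial state $\tau$, and put $H=L^2(M)$. We write $\|\cdot\|$ for operator norms and $\nt\cdot$ for the norms of $H$ and of its tensor products and direct sums. We identify $H\otimes H$ with $L^2(\Me)$ and set
\begin{gather*}
(a\otimes b)(x\otimes y)=ax\otimes yb,\qquad (a\otimes b)\#h=ahb,\\
(a\otimes b)^*=a^*\otimes b^*,\qquad (a\otimes b)^\dagger=b^*\otimes a^*.
\end{gather*}
The coarse bimodule action on $H\otimes H$ is left multiplication by $M\otimes M^{op}$. The map $\dagger$ is multiplicative and commutes with $*$. Elements of $(H\otimes H)^n$ are row vectors, on which $M_n(\Me)$ acts from the right.

The algebra $M$ has the \emph{weak$^*$ complete metric approximation property} (W$^*$CMAP) if its identity is a point-ultraweak limit of normal finite rank complete contractions. It is \emph{strongly solid} if the normalizer of every diffuse amenable subalgebra generates an amenable algebra.

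\subsection{Lipschitz conjugate variables}
The free difference quotients are the derivations $\partial_i$ on polynomials with $\partial_iX_j=\delta_{ij}1\otimes1$. We assume that the conjugate variables $\xi_i=\partial_i^*(1\otimes1)$ exist. Then $X$ is algebraically free \cite{MSW}, and for polynomials $a,b$ the Leibniz rule gives Voiculescu's formula \cite{V}
\begin{equation}\label{adj}
\partial_i^*(a\otimes b)=a\xi_ib-(\id\otimes\tau)(\partial_ia)\,b-a\,(\tau\otimes\id)(\partial_ib).
\end{equation}
The row $\partial=(\partial_1,\dots,\partial_n)$ is closable, and $\partial$ also denotes its closure. On the $*$-algebra $M\cap\Dom\partial$ it is a derivation which is \emph{real}: $\partial_i(f^*)=(\partial_if)^\dagger$. The maps $\phi_t=e^{-t\Delta}$ are unital, completely positive and trace preserving \cite{CS}. The free Poincar\'e inequality gives $\ker\Delta=\C1$; see \cite{D1}. \emph{Discrete spectrum} means that $\Delta$ has compact resolvent. In that case $(e_k)$ denotes an orthonormal eigenbasis, with increasing eigenvalues $\lambda_k$.

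We write $\Delta_l$ for $\Delta$ acting on the $l$-th leg of a tensor, and $\Delta^\otimes=\Delta_1+\Delta_2$. Put
\[
H^s=\Dom\Delta^{s/2},\qquad H^s_\otimes=\Dom(\Delta^\otimes)^{s/2},
\]
with the graph norms. We often omit finite direct sums from the notation.

\begin{definition}[\cite{Dab}]
The conjugate variables are \emph{Lipschitz} if $\xi_i\in\Dom\partial$ and $\Jac\xi=(\partial_j\xi_i)_{ij}$ belongs to $M_n(\Me)$. We then put $K=\|\Jac\xi\|$ and $Ru=u\,\Jac\xi$ for $u\in(H\otimes H)^n$.
\end{definition}

This condition is assumed from now on. Note that $K\ge(\tau\otimes\tau)(\partial_1\xi_1)=\nt{\xi_1}^2>0$.

\begin{lemma}[Dabrowski {\cite[Lemmas 19 and 36]{Dab}}; see also \cite{D1}]\label{dab}
The matrix $\Jac\xi$ is self-adjoint. If $f\in H^3$, then $\partial f\in H^2_\otimes$ and
\begin{equation}\label{comm}
\partial\Delta f=(\Delta^\otimes+R)\partial f.
\end{equation}
\end{lemma}

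We need the Bochner formula of \cite{D1} in the following form.

\begin{lemma}\label{boch}
If $g\in H^2$, then $\partial g\in H^1_\otimes$, the tensors $(\partial\otimes\id)\partial g$ and $(\id\otimes\partial)\partial g$ have a common value $\partial^{(2)}g$, and
\begin{equation}\label{bochner}
\nt{\Delta g}^2=2\nt{\partial^{(2)}g}^2+\ip{R\partial g}{\partial g}.
\end{equation}
\end{lemma}
\begin{proof}
For $g\in H^3$, pairing \eqref{comm} with $\partial g$ gives
\[
\nt{\Delta g}^2=\nt{(\partial\otimes\id)\partial g}^2+\nt{(\id\otimes\partial)\partial g}^2+\ip{R\partial g}{\partial g}.
\]
This extends to $H^2$ by density. For polynomials $g,a,b,c$, coassociativity reads
$\ip{\partial_ig}{\partial_j^*(a\otimes b)\otimes c}=\ip{\partial_jg}{a\otimes\partial_i^*(b\otimes c)}$.
This extends to $g\in H^1$, and identifies the two tensors.
\end{proof}

Let $N$ be another tracial algebra. We also write $\partial$ for the closed real derivation $\partial\otimes\id$ of $M\bar\otimes N$, with values in $(H\otimes H)^n\otimes L^2(N)$. The left action on this bimodule does not involve the second leg $H$, and the right action does not involve the first. If $G=G^*\in\Dom\partial$ and $\psi\in C^1(\mathbb R)$ has bounded derivative, then
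\begin{equation}\label{chain}
\partial\psi(G)=\tilde\psi(G_{\rm left},G_{\rm right})\,\partial G,\qquad
\tilde\psi(x,y)=\frac{\psi(x)-\psi(y)}{x-y}.
\end{equation}
For bounded $G$ this is the chain rule of \cite{CS}. The general case follows by approximation in graph norm, since $\tilde\psi$ is bounded and continuous.

Finally, we quote the derivation criterion of Ozawa and Popa, in the form used for free Laplacians in \cite{D2}.

\begin{theorem}[\cite{OP1,OP2}]\label{op}
If $\Delta$ has compact resolvent and $M$ has the W$^*$CMAP, then $M$ is strongly solid.
\end{theorem}

\subsection{Polynomial potentials}
Let $\Pol=\C\langle x_1,\dots,x_n\rangle$, and let $\D_i$ be the cyclic derivative, $\D_iw=\sum_{w=ax_ib}ba$. We call $X$ a \emph{solution for} $V=V^*\in\Pol$ if it satisfies the Schwinger--Dyson equation $\xi=\D V(X)$. The conjugate variables are then Lipschitz. By \eqref{adj}, for a monomial $w$,
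\begin{equation}\label{lap}
\Delta(w(X))=\sum_i\sum_{w=ax_ib}(a\,\D_iV\,b)(X)-2\sum_i\sum_{w=ax_ibx_ic}\tau(b(X))\,(ac)(X).
\end{equation}
The matrix $\Jac\D V$ is self-adjoint in $M_n(\Pol\otimes\Pol^{op})$ and its entries are fixed by $\dagger$. Hence
\[
(\mathcal Ah)_i=\Delta h_i+\sum_j(\partial_j\D_iV)(X)\#h_j
\]
defines a self-adjoint operator on the direct sum of $n$ copies of $H$. It is a bounded perturbation of $\Delta$ and commutes with $h\mapsto h^*$.

\begin{definition}\label{noncrit}
A solution is \emph{non-critical} if $\Delta$ has discrete spectrum and $\ker\mathcal A=0$.
\end{definition}

The next lemma is Nelson's analytic vector argument.

\begin{lemma}\label{analytic}
Let $Y$ be a self-adjoint $n$-tuple in $M$ and let $U\in\Pol$. Let $L\ge0$ be a self-adjoint operator on $H$ which acts on $\C\langle Y\rangle$ by \eqref{lap}, with $(Y,U)$ in place of $(X,V)$. Then $H_Y=L^2(W^*(Y))$ reduces $L$, and $\C\langle Y\rangle$ is a core for every positive power of $L|_{H_Y}$.
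\end{lemma}
\begin{proof}
Fix $r>\max_i\|Y_i\|$ and put $|\sum c_ww|_r=\sum|c_w|r^{\deg w}$. In the last sum of \eqref{lap}, summing over $b$ for fixed $a$ gives a geometric series. So \eqref{lap} multiplies $|p|_r$ by at most $C\deg p$, and raises the degree by at most a constant $D\ge1$. Therefore
\[
\nt{L^mp(Y)}\le C^m|p|_r\prod_{j<m}(\deg p+jD).
\]
For $|t|<1/(CD)$, the vector $e^{itL}p(Y)$ is the sum of its power series and lies in $H_Y$. Thus $H_Y$ reduces $L$.

Let $g\in H_Y$ be orthogonal to $(1+L)^m\C\langle Y\rangle$, and let $P_L$ be the spectral measure of $L$. The measure $(1+\lambda)^m\ip{P_L(d\lambda)p(Y)}{g}$ has an exponential moment and all its moments vanish. It is therefore zero. So $g\perp p(Y)$ for every $p$, and $g=0$.
\end{proof}

\section{Consequences of a discrete spectrum}

\subsection{A third-order Bochner inequality}
For $1\le s\le2$ put
\[
Q_s(f)=\nt{\Delta_1^{s/2}\partial f}^2+\nt{\Delta_2^{s/2}\partial f}^2 .
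\]

\begin{proposition}\label{cut}
There is a constant $C_0=C_0(K)$ such that, for $f\in H^3$,
\begin{equation}\label{cut1}
Q_2(f)\le\tfrac34\nt{\Delta^{3/2}f}^2+C_0\nt f^2 .
\end{equation}
If moreover $f$ has spectral support in $[\Lambda,\infty)$ with $\Lambda>0$, and $\kappa=K/\Lambda$, then
\begin{equation}\label{cut2}
Q_s(f)\le(1+\kappa)\left(\tfrac23+\kappa\right)^{s-1}\nt{\Delta^{(s+1)/2}f}^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $u=\partial f\in H^2_\otimes$. Apply $\partial$ to the first leg, and then to the last leg, of the identity $(\partial\otimes\id)u=(\id\otimes\partial)u$. This gives
\[
(\partial^{(2)}\otimes\id)u=(\partial\otimes\partial)u=(\id\otimes\partial^{(2)})u .
\]
Let $a_3$ be the squared norm of this tensor and let $a_2=\nt{\partial^{(2)}f}^2$. Then $\ip{\Delta_1u}{\Delta_2u}=a_3$. Formula \eqref{bochner}, applied to each leg of $u$, gives $Q_2(f)\le4a_3+2Ka_2$. Hence
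\[
\nt{\Delta^\otimes u}^2=Q_2(f)+2a_3\ge\tfrac32Q_2(f)-Ka_2 .
\]
By \eqref{bochner}, $Q_1(f)=2a_2\le\nt{\Delta f}^2+K\nt{\partial f}^2$. Together with \eqref{comm}, this yields
\[
Q_2(f)\le\tfrac23\big(\nt{\Delta^{3/2}f}+K\nt{\partial f}\big)^2+\tfrac K3\big(\nt{\Delta f}^2+K\nt{\partial f}^2\big).
\]
Young's inequality gives \eqref{cut1}. The last two bounds give \eqref{cut2} for $s=1$ and $s=2$, and the three lines theorem gives the intermediate values.
\end{proof}

Summing over a basis, the same inequalities hold in $H\otimes E$ for any Hilbert space $E$.

\begin{corollary}\label{gap}
If $\Delta$ has no essential spectrum in $[0,6K)$, then its spectrum is discrete.
\end{corollary}
\begin{proof}
Otherwise let $\lambda\ge6K$ be the bottom of the essential spectrum. Choose weakly null unit vectors $f_m$ with spectral support within $1/m$ of $\lambda$. Then $\partial f_m\to0$ weakly and $\nt{\partial f_m}^2\to\lambda$. For $\mu<\lambda$, the projection $1_{[0,\mu]}(\Delta_1)1_{[0,\mu]}(\Delta_2)$ has finite rank, so it sends $\partial f_m$ to a null sequence. It follows that $\liminf Q_2(f_m)\ge\lambda^3$. But \eqref{cut2} gives $\limsup Q_2(f_m)\le\frac76\cdot\frac56\lambda^3<\lambda^3$.
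\end{proof}

\emph{For the rest of this section the spectrum is assumed discrete.}

\begin{lemma}\label{count}
There is $C$ such that $\#\{k:\lambda_k\le\lambda\}\le Ce^{C\lambda}$ for all $\lambda\ge0$.
\end{lemma}
\begin{proof}
For an integer $m$, let $d(m)$ be the dimension of the spectral subspace of $(m-1,m]$. Let $m$ be large and let $f\ne0$ belong to this subspace. Let $(\mu_1,\mu_2)$ be distributed as $(\Delta_1,\Delta_2)$ in the state $\partial f/\nt{\partial f}$. By \eqref{cut2} and \eqref{comm},
\[
\mathbb E(\mu_1^2+\mu_2^2)\le(\tfrac23+o(1))m^2,\qquad \mathbb E(\mu_1+\mu_2-m)^2\le(1+K)^2 .
\]
Since $\frac{2/3}{0.81}+\frac19<1$, the event
\[
\max(\mu_1,\mu_2)\le0.9m,\qquad|\mu_1+\mu_2-m|\le3(1+K)
\]
has positive probability. So $\partial$, followed by the corresponding spectral projection, is injective on our subspace. With $B=3K+5$ we get $d(m)\le n\sum d(j)d(k)$, summed over $j,k\le0.9m+1$ with $|j+k-m|\le B$.

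Choose $m_0$ so that for $m\ge m_0$ this bound holds, all these pairs satisfy $2\le j,k<m$ and $\sqrt j+\sqrt k\ge1.2\sqrt m$, and $nm^2e^{B-0.2\sqrt m}\le1$. Choose $A\ge1$ with $d(m)\le e^{A(m-\sqrt m)}$ for $2\le m<m_0$. By induction this inequality holds for all $m\ge2$.
\end{proof}

\subsection{A self-improving Sobolev inequality}
We allow coefficients in a second algebra, because the transport equation will require an estimate on $\Me$.

\begin{proposition}\label{sob}
Let $1<s\le2$. Let $N$ be a tracial algebra, $E$ a Hilbert space, and $\iota:E\to L^3(N)$ a contraction. There is $C_s$, depending only on $X$ and $s$, such that
\[
\|(\id\otimes\iota)F\|_{L^3(M\bar\otimes N)}\le C_s\|F\|_{H^s\otimes E}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: a truncated norm.} Fix $\ell>0$. Put $\Phi(x)=3\int_0^xy^2(1-y/\ell)^{-2}dy$ on $[0,\ell]$, so that $\Phi(\ell)=\infty$. Call $w\in M\bar\otimes N$ \emph{admissible} if $0\le w\le\ell$ and $\tau(\Phi(w))\le1$. For $g\in L^2(M\bar\otimes N)$ set
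\[
\nu(g)^2=\sup\{\tau(wg^*g):w\text{ admissible}\}.
\]
This is a norm, and $\nu(g)\le\sqrt\ell\nt g$. Since $\Phi(x)$ decreases to $x^3$ as $\ell\to\infty$, the norm $\nu(g)$ increases to $\|g\|_3$.

Let $g\neq0$. There is $c>0$ such that $\omega(x)=cx/(1+cx/\ell)$ satisfies $\tau(\Phi(\omega(|g|)))=1$. We have $\Phi'(\omega(x))=3c^2x^2$. By Young's trace inequality, the supremum is therefore attained at $w=\omega(|g|)$. In particular $\nu(g)=\nu(g^*)$, and $w'=\omega(|g^*|)$ is admissible.

\emph{Step 2: the chain rule.} Let $\psi(x)=x\,\omega(|x|)$. Then
\[
\tilde\psi(x,y)\le\omega(|x|)+\omega(|y|).
\]
Indeed, for $0\le y<x$ we have $\tilde\psi(x,y)=\omega(x)+y\frac{\omega(x)-\omega(y)}{x-y}$, and $\omega$ is concave with $\omega(0)=0$. For arguments of opposite signs, $\tilde\psi(x,y)$ is an average of $\omega(|x|)$ and $\omega(|y|)$. If $g\in\Dom\Delta$, we apply \eqref{chain} to $G=\left(\begin{smallmatrix}0&g\\g^*&0\end{smallmatrix}\right)$. As $\partial$ is real, the two corners contribute equally, and we obtain
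\[
\Re\ip{\Delta g}{gw}\le\nt{(w')^{1/2}\cdot\partial g}^2+\nt{\partial g\cdot w^{1/2}}^2 .
\]
Let $a_{ik}\in L^2(M\bar\otimes N)$ be the coefficient of $e_k$ in the second leg of $\partial_ig$. Let $b_{ik}$ be the coefficient of $e_k$ in the first leg. The right side equals $\sum\tau(w'a_{ik}a_{ik}^*)+\sum\tau(wb_{ik}^*b_{ik})$. Thus
\begin{equation}\label{slice}
\Re\ip{\Delta g}{gw}\le\sum_{i,k}\big(\nu(a_{ik})^2+\nu(b_{ik})^2\big).
\end{equation}

\emph{Step 3: high energies.} Let $S\le\sqrt\ell$ be the best constant in the inequality $\nu((\id\otimes\iota)F)\le S\|F\|_{H^s\otimes E}$. Since $s>1$, \eqref{cut2} provides $\Lambda>0$ and $\theta<1$ with
\[
Q_s(f)+2\nt{\partial f}^2\le\theta^2\nt{\Delta^{(s+1)/2}f}^2
\]
whenever $f\in H^3$ has spectral support in $[\Lambda,\infty)$. Let $F\in H^s\otimes E$ have such support. Put $F_t=(\phi_t\otimes\id)F$ and $g_t=(\id\otimes\iota)F_t$.

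The function $\nu(g_t)^2$ is continuous, locally Lipschitz for $t>0$, and tends to $0$ at infinity. If $w$ is optimal for $g_t$, it dominates $r\mapsto\tau(wg_r^*g_r)$, with equality at $r=t$. By \eqref{slice}, for almost every $t$,
\begin{align*}
-\frac d{dt}\nu(g_t)^2=2\Re\ip{\Delta g_t}{g_tw}
&\le2S^2\big(Q_s(F_t)+2\nt{\partial F_t}^2\big)\\
&\le2\theta^2S^2\nt{\Delta^{(s+1)/2}F_t}^2 .
\end{align*}
Integrating over $(0,\infty)$ gives $\nu(g_0)\le\theta S\nt{\Delta^{s/2}F}$.

\emph{Step 4: low energies.} Put $\varepsilon=(1-\theta)/2$. The space $M\cap H^s$ contains $\phi_1(M)$, so it is dense in $H^s$. For the finitely many $k$ with $\lambda_k<\Lambda$, choose $z_k\in M\cap H^s$ such that $\sum\|e_k-z_k\|_{H^s}^2\le\varepsilon^2$. Put $C=(\sum\|z_k\|^2)^{1/2}$. If $F=\sum_{\lambda_k<\Lambda}e_k\otimes v_k$, then
\[
\nu((\id\otimes\iota)F)\le\sum\|z_k\otimes\iota v_k\|_3+S\sum\|e_k-z_k\|_{H^s}\|v_k\|_E\le(C+\varepsilon S)\nt F .
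\]
Splitting a general $F$ into its two parts, we get $S\le(\theta+\varepsilon)S+C$. Since $S$ is finite, $S\le C/\varepsilon$. This bound does not depend on $\ell$, and we let $\ell\to\infty$.
\end{proof}

\begin{corollary}\label{ultra}
For $\beta>3/2$ and $0<t\le1$ we have $\|\phi_t\|_{L^2\to M}\le C_\beta t^{-\beta}$. Moreover the inclusions $H^{13}\subset M$ and $H^{13}_\otimes\subset\Me$ hold and are continuous.
\end{corollary}
\begin{proof}
We use the usual Moser iteration. Let $T_t$ be a trace preserving Markov semigroup with $\|T_t\|_{2\to3}\le Ct^{-a}$ for $t\le1$. Interpolation with $L^\infty$ gives $\|T_t\|_{p\to3p/2}\le(Ct^{-a})^{2/p}$ for $p\ge2$. Compose these bounds for $p_j=2(3/2)^j$ and $t_j=2^{-j-1}t$. Since $\sum_{j\ge0}2/p_j=3$, we obtain $\|T_t\|_{2\to\infty}\le C't^{-3a}$.

Proposition~\ref{sob} with $N=\C$ allows $T_t=\phi_t$ and any $a=s/2\in(\frac12,1]$. Applied again, with $s=2$, $N=M^{op}$ and $\iota$ a multiple of $(1+\Delta)^{-1}$, it allows $T_t=\phi_t\otimes\phi_t$ and $a=2$. Hence
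\[
(1+\Delta^\otimes)^{-13/2}=\Gamma(13/2)^{-1}\int_0^\infty t^{11/2}e^{-t}\,\phi_t\otimes\phi_t\,dt
\]
is bounded from $L^2$ to $\Me$. For the inclusion $H^{13}\subset M$, consider $f\otimes1$.
\end{proof}

\subsection{An operator maximum principle}
The next estimate says that the semigroup is analytic on $M$ itself. We compare a multiplication operator with a barrier built from $\Delta^2$, in the manner of Hamilton's tensor maximum principle \cite{Ham}.

\begin{proposition}\label{cb}
For every $T>0$, the operator $\Delta\phi_T$ maps $M$ into $M$, and
\[
\|\Delta\phi_T\|_{cb}\le 22/T+2C_0T^2 .
\]
\end{proposition}
\begin{proof}
We work in $M\otimes M_m(\C)$, where $\Delta$ still has compact resolvent. Let $g=g^*\in\Dom\Delta$, with $g$ and $\Delta g$ bounded. For bounded $v\in\Dom\Delta$ we have
\[
\ip{(\Delta g)v}v=\ip{\partial g}{\partial(vv^*)}=2\Re\ip{\partial g\cdot v}{\partial v}.
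\]
By the Leibniz rule,
\begin{equation}\label{lind}
\ip{(\Delta g)v}v=2\Re\ip{gv}{\Delta v}-2\ip{g\cdot\partial v}{\partial v}.
\end{equation}
This extends to all $v\in\Dom\Delta$ by density.

Since $\Delta\phi_T$ preserves adjoints and $m$ is arbitrary, it suffices to bound $\Delta\phi_Tf$ from above when $f=f^*$ and $\|f\|\le1$. Approximating $f$ in $L^2$ by $\alpha^3(\alpha+\Delta)^{-3}f$, we may assume that $\Delta f,\Delta^2f,\Delta^3f$ are bounded. Then $g_t=\Delta\phi_tf$ is $C^1$ in operator norm. For $0\le t<T$ define an operator on $\Dom\Delta^2$ by
\begin{gather*}
Z_t=a(t)\Delta^2+b(t)-g_t,\\
a(t)=T(1-t/T)^3,\qquad b(t)=5/T+(17/T^2+2C_0T)\,t,
\end{gather*}
where $g_t$ acts by left multiplication. Each $Z_t$ has compact resolvent, and its least eigenvalue is continuous in $t$. By \eqref{lind} applied to $f$,
\[
\ip{g_0v}v\le4\nt v\nt{\Delta v}\le T\nt{\Delta v}^2+\tfrac4T\nt v^2,
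\]
so $Z_0\ge1/T$.

Suppose that the least eigenvalue vanishes for the first time at $t<T$, with unit eigenvector $v$. Then $\frac d{dr}\ip{Z_rv}v\le0$ at $r=t$. We have $g_tv=a\Delta^2v+bv$, and $Z_t\ge0$ gives
\[
\ip{g_t\cdot\partial v}{\partial v}\le a\nt{\Delta_1\partial v}^2+b\nt{\partial v}^2 .
\]
Insert these in \eqref{lind}. The terms in $b$ cancel, and \eqref{cut1} gives
\[
\ip{(\Delta g_t)v}v\ge2a\big(\nt{\Delta^{3/2}v}^2-\nt{\Delta_1\partial v}^2\big)\ge\tfrac a2\nt{\Delta^{3/2}v}^2-2C_0T .
\]
For $\lambda\geq 0$ and $x=(1-t/T)\lambda$, we have $a'\lambda^2+\frac a2\lambda^3=-3x^2+\frac T2x^3\ge-16/T^2$. Hence
\[
\frac d{dr}\ip{Z_rv}v\Big|_{r=t}=a'\nt{\Delta v}^2+b'+\ip{(\Delta g_t)v}v\ge1/T^2,
\]
a contradiction. So $Z_t\ge0$ for all $t<T$. Letting $t\to T$ gives $g_T\le b(T)$.
\end{proof}

We can now prove the first theorem.

\begin{theorem}[Rapid decay and weak amenability]\label{main1}
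Let $X$ be a bounded self-adjoint tuple with Lipschitz conjugate variables, and let $M=W^*(X)$. Assume that $\Delta$ has discrete spectrum or, equivalently, no essential spectrum in $[0,6\|\Jac\xi\|)$. Then:
\begin{enumerate}
\item For every $\beta>3/2$ there is $C$ such that $\|\phi_tf\|\le Ct^{-\beta}\nt f$ for $f\in H$ and $0<t\le1$, and
\[
\|f\|\le C(1+\lambda)^\beta\nt f\quad\text{if $f$ has spectral support in }[0,\lambda].
\]
\item For every $t>0$, the map $\phi_t:M\to M$ is a limit, in completely bounded norm, of normal finite rank maps.
\item $M$ has the W$^*$CMAP and is strongly solid.
\end{enumerate}
\end{theorem}
\begin{proof}
The hypotheses are equivalent by Corollary~\ref{gap}. Item (1) follows from Corollary~\ref{ultra}; for the second bound write $f=\phi_t(e^{t\Delta}f)$ with $t=1/(1+\lambda)$.

For (2) we use analytic continuation, as is done for groups acting on trees and cube complexes \cite{PS,GH}. By Proposition~\ref{cb}, for integers $m\ge t$,
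\[
\|\Delta^m\phi_t\|_{cb}\le\|\Delta\phi_{t/m}\|_{cb}^m\le(Cm/t)^m .
\]
So $t\mapsto\phi_t$ is real analytic from $(0,\infty)$ to the Banach space $CB(M)$. Let $\mathcal F\subset CB(M)$ be the closure of the normal finite rank maps. By (1), the map $\ip{\cdot}{e_k}e_k$ has completely bounded norm at most $C(1+\lambda_k)^2$. By Lemma~\ref{count}, the series $\phi_t=\sum e^{-t\lambda_k}\ip\cdot{e_k}e_k$ converges in $CB(M)$ for large $t$. The image of $\phi_t$ in $CB(M)/\mathcal F$ is thus analytic and zero for large $t$. It is therefore zero for all $t>0$.

Since $\|\phi_t\|_{cb}=1$ and $\phi_t\to\id$ as $t\to0$, item (2) gives the W$^*$CMAP. Theorem~\ref{op} gives strong solidity.
\end{proof}

\begin{remark}
No exponent below $3/2$ is possible for a semicircular variable. If $U_j$ are its orthonormal Chebyshev polynomials and $f=\sum_{j\le m}(j+1)U_j$, then $\|f\|=\nt f^2\sim m^3/3$.
\end{remark}

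\section{A stability principle for free transport}

In the first two subsections, $X$ is a solution for $V=V^*\in\Pol$ with discrete spectrum. By Lemma~\ref{analytic}, polynomials are dense in every $H^s$. Hence polynomial tensors are dense in every $H^s_\otimes$.

\subsection{Sobolev algebras}
Let $\partial^{(k)}f$ be the family of all iterated difference quotients of order $k$ of a polynomial $f$. It has $k+1$ legs. By coassociativity, applying $\partial$ to any one of them gives $\partial^{(k+1)}f$. We begin with $L^2$ Meyer inequalities of all orders.

\begin{lemma}\label{meyer}
For each integer $k\ge0$, the norm $[f]_k=(\sum_{j\le k}\nt{\partial^{(j)}f}^2)^{1/2}$ is equivalent to $\|f\|_{H^k}$ on polynomials. On polynomial tensors,
\[
\|u\|_{H^k_\otimes}^2\asymp\sum_{i+j\le k}\nt{(\partial^{(i)}\otimes\partial^{(j)})u}^2 .
\]
\end{lemma}
\begin{proof}
Induction from \eqref{comm}, using the Leibniz rule, shows that
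\[
\partial^{(k)}\Delta f=(\Delta_1+\dots+\Delta_{k+1})\partial^{(k)}f+B_kf .
\]
Here $B_kf$ is a finite sum of terms obtained from components of $\partial^{(j)}f$, $j\le k$, by multiplying legs by fixed polynomials and inserting fixed polynomials as new legs. So $\nt{B_kf}\le C[f]_k$.

Put $w=\partial^{(k)}f$ and $a_j=\nt{\partial^{(j)}f}^2$. For $l\ne l'$ we have $\ip{\Delta_lw}{\Delta_{l'}w}=a_{k+2}$. By \eqref{bochner}, $\nt{\Delta_lw}^2=2a_{k+2}+O(a_{k+1})$. Thus
\[
\nt{(\Delta_1+\dots+\Delta_{k+1})w}^2=(k+1)(k+2)a_{k+2}+O(a_{k+1}).
\]
It follows that $[f]_{k+2}\asymp[\Delta f]_k+[f]_{k+1}$. The first claim is clear for $k=0,1$, and follows for all $k$ by induction. The second follows by tensoring equivalent Hilbert norms, since $(1+x+y)^k\asymp\sum_{i+j\le k}(1+x)^i(1+y)^j$ for $x,y\ge0$.
\end{proof}

\begin{lemma}\label{calc}
Let $j,k\ge0$ be integers.
\begin{enumerate}
\item If $k\ge26$ and $j\le k$, then $\|uv\|_{H^j_\otimes}+\|vu\|_{H^j_\otimes}\le C\|u\|_{H^k_\otimes}\|v\|_{H^j_\otimes}$. In particular $H^k_\otimes$ and $H^k$ are Banach $*$-algebras, up to equivalent norms.
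\item The maps $\partial:H^{j+1}\to H^j_\otimes$ and $\partial^*:H^{j+1}_\otimes\to H^j$ are bounded.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Take $u,v$ polynomial. By the Leibniz rule, a derivative of $uv$ of order at most $j$ is a sum of terms involving a derivative of $u$ of order $a$ and one of $v$ of order $b$, with $a+b\le j$. In each term, two legs of the first tensor are multiplied with two legs of the second. Expand all other legs in the basis $(e_l)$. The squared norm of the term becomes $\sum_{\alpha,\beta}\nt{u_\alpha v_\beta}^2$, with products in $\Me$. By coassociativity and Lemma~\ref{meyer},
\[
\sum_\alpha\|u_\alpha\|_{H^m_\otimes}^2\le C_m\|u\|_{H^{m+a}_\otimes}^2,
\]
and similarly for $v$. By Corollary~\ref{ultra}, the norm of the term is at most
\[
C\min\big(\|u\|_{H_\otimes^{a+13}}\|v\|_{H_\otimes^b},\ \|u\|_{H_\otimes^a}\|v\|_{H_\otimes^{b+13}}\big).
\]
Use the first bound if $a\le13$, and the second if $a>13$. The involution is isometric, because $\Delta$ commutes with it, and this gives the estimate for $vu$. For $H^k$, use $f\mapsto f\otimes1$.

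(2) The claim for $\partial$ follows from Lemma~\ref{meyer}. By (1), the positive operator $B=\Delta^\otimes+R+K+1$ is bounded from $H^{m+2}_\otimes$ to $H^m_\otimes$ for every integer $m\geq0$. Its form domain is $H^1_\otimes$. Hence $\nt{B^{(j+1)/2}u}\le C\|u\|_{H^{j+1}_\otimes}$. By \eqref{comm}, the vectors $\lambda_l^{-1/2}\partial e_l$ with $\lambda_l>0$ are orthonormal eigenvectors of $B$, with eigenvalues $\lambda_l+K+1$. Bessel's inequality gives
\[
\sum_l(1+\lambda_l)^j|\ip u{\partial e_l}|^2\le\nt{B^{(j+1)/2}u}^2,
\]
which is the claim for $\partial^*$.
\end{proof}

\subsection{Changes of variables}
Let $\mathcal B$ be a small open ball around $0$ in the real Banach space of self-adjoint $n$-tuples in $H^{28}$. For $h\in\mathcal B$ put
\[
Y=X+h,\qquad J=(\partial_jY_i)_{ij}=I+\Jac h,\qquad \delta f=(\partial f)J^{-1},\qquad L=\delta^*\delta .
\]
The inverse $J^{-1}\in M_n(H^{27}_\otimes)$ is given by a Neumann series. So it is analytic in $h$ and its entries are fixed by $\dagger$. Thus $\delta$ is a closed real derivation with domain $H^1$, and
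\[
\delta(p(Y))=(\partial p)(Y),\qquad \delta^*u=\partial^*\big(u\,(J^{-1})^*\big).
\]
We do not yet know that $Y$ generates $M$, so $\delta$ may be a proper extension of the difference quotient of $Y$.

Let $j\le26$. By Lemma~\ref{calc}, the operators $\delta:H^{j+1}\to H^j_\otimes$, $\delta^*:H^{j+1}_\otimes\to H^j$ and $L:H^{j+2}\to H^j$ are analytic in $h$ for the operator norm. Shrinking $\mathcal B$, we may assume that $1+L:H^{j+2}\to H^j$ has a uniformly bounded inverse. Starting from $j=0,1$, it follows that
\begin{equation}\label{dom}
\Dom L^{j/2}=H^j\quad(0\le j\le28),\quad\text{with uniformly equivalent norms.}
\end{equation}
In particular $L$ has compact resolvent.

For a tuple $g$, let $\delta g$ be the matrix with rows $\delta g_i$. For a matrix $B$, let $\delta^*B$ be the tuple obtained by applying $\delta^*$ to its rows. Put $\zeta=\delta^*I$, so that $\zeta_i=\delta_i^*(1\otimes1)\in H^{26}$.

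\begin{lemma}\label{schwarz}
For every $h\in\mathcal B$, the matrix $\delta\zeta$ is self-adjoint.
\end{lemma}
\begin{proof}
First let $h=tp(X)$, with $p$ a self-adjoint polynomial tuple and $t$ small. By the inverse function theorem for non-commutative power series \cite{GS}, $X$ is a power series in $Y$ with finite norm $|\cdot|_r$ for some $r>\max\|Y_i\|$. So polynomials in $Y$ approximate polynomials in $X$ in the graph norm of $\delta$. Hence $Y$ generates $M$ and $\delta$ is its closed difference quotient. Its conjugate variables are $\zeta$, and they are Lipschitz since $\delta\zeta\in M_n(H^{25}_\otimes)$. Lemma~\ref{dab} gives the claim for these $h$.

The map $h\mapsto\delta\zeta-(\delta\zeta)^*$ is real analytic on $\mathcal B$. It therefore vanishes on the whole intersection of $\mathcal B$ with the line through $p(X)$. These segments are dense in $\mathcal B$.
\end{proof}

A general element of $H^{28}$ cannot be evaluated at another tuple, so the map $X\mapsto X+h$ cannot be inverted by iteration. The following spectral argument takes the place of that inversion.

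\begin{proposition}\label{gen}
The following holds if $\mathcal B$ is small enough. Let $h\in\mathcal B$, and suppose that $\zeta=\D U(Y)$ for some $U=U^*\in\Pol$. Then $C^*(Y)=C^*(X)$, the closed difference quotient of $Y$ is $\delta$, and $Y$ is a solution for $U$.
\end{proposition}
\begin{proof}
\emph{Step 1: choice of $\mathcal B$.} As $h\to0$, the quadratic forms $\nt{L_1\delta f}^2+\nt{L_2\delta f}^2$ and $\nt{L^{3/2}f}^2=\nt{\delta Lf}^2$ converge to $Q_2(f)$ and $\nt{\Delta^{3/2}f}^2$, uniformly on the unit ball of $H^3$. By \eqref{cut1} and \eqref{dom}, we may assume that
\begin{equation}\label{cut3}
\nt{L_1\delta f}^2+\nt{L_2\delta f}^2\le\tfrac45\nt{L^{3/2}f}^2+(C_0+1)\nt f^2\qquad(f\in H^3).
\end{equation}
We may also assume that $\|J\|\le2$. Put $\Lambda=(5C_0+5)^{1/3}$. The unit vectors with $\nt{\partial f}^2\le4\Lambda$ form a precompact subset of $H$. So each is within $1/4$ of one of finitely many polynomials $p_m(X)$. Shrink $\mathcal B$ so that $\nt{p_m(Y)-p_m(X)}\le1/4$ for all $m$.

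\emph{Step 2: $W^*(Y)=M$.} Formula \eqref{adj} uses only that the derivation is real, so it holds for $\delta$, with $\zeta$ in place of $\xi$. Since $\zeta=\D U(Y)$, the operator $\delta_i^*$ maps $\C\langle Y\rangle\otimes\C\langle Y\rangle$ into $\C\langle Y\rangle$, and Lemma~\ref{analytic} applies to $L$. Thus $H_Y$ reduces $L$.

Suppose that $H_Y^\perp\ne0$. Let $\lambda$ be the least eigenvalue of $L$ on $H_Y^\perp$, with unit eigenvector $f$. By \eqref{dom}, $f\in H^3$. By duality, each $\delta_if$ is orthogonal to $H_Y\otimes H_Y$. On the orthogonal complement of that space we have $L_1^2+L_2^2\ge\lambda^2$. So the left side of \eqref{cut3} is at least $\lambda^2\nt{\delta f}^2=\lambda^3$, and $\lambda\le\Lambda$. Then $\nt{\partial f}^2\le4\Lambda$, and Step 1 puts $f$ within $1/2$ of $H_Y$. This contradicts $f\perp H_Y$.

\emph{Step 3: conclusion.} By Lemma~\ref{analytic} and \eqref{dom}, $\C\langle Y\rangle$ is dense in $H^1$ and in $H^{13}$. The first fact identifies $\delta$ with the closed difference quotient of $Y$, whose conjugate variables are then $\D U(Y)$. By the second fact and Corollary~\ref{ultra}, both $C^*(Y)$ and $C^*(X)$ are the norm closure of $H^{13}$.
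\end{proof}

\subsection{The transport theorem}
Let $\Pol_d$ be the finite-dimensional real space of self-adjoint polynomials of degree at most $d$, with any norm $|\cdot|$.

\begin{theorem}[Free transport at non-critical laws]\label{main2}
Let $V\in\Pol_d$ and let $X$ be a bounded solution for $V$. Assume that $X$ is non-critical: $\Delta$ has discrete spectrum and $\ker\mathcal A=0$. Then there are a neighborhood $\mathcal U$ of $V$ in $\Pol_d$, a constant $C$, and a map
\[
\mathcal U\ni U\longmapsto Y_U\in C^*(X)^n_{sa},\qquad Y_V=X,
\]
real analytic for the operator norm, such that for all $U\in\mathcal U$:
\begin{enumerate}
\item $Y_U$ is a non-critical solution for $U$;
\item $C^*(Y_U)=C^*(X)$ and $W^*(Y_U)=W^*(X)$;
\item the closed difference quotient $\partial_U$ of $Y_U$ has domain $H^1$, and
\[
(1-C|U-V|)\nt{\partial f}\le\nt{\partial_Uf}\le(1+C|U-V|)\nt{\partial f}.
\]
\end{enumerate}
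\end{theorem}
\begin{proof}
We must solve $\zeta=\D U(Y)$, the transport equation of \cite{GS} based at $X$. It is degenerate in the directions of trace preserving automorphisms. Following DeTurck's method for the Ricci flow \cite{DT}, we add a term which removes the degeneracy, and then show that this term vanishes.

\emph{Step 1: the modified equation.} For $h\in\mathcal B$ put $\Omega=\Jac h-(\Jac h)^*$ and
\[
\Psi(h,U)=\delta^*(I-\Omega)-\D U(Y)=\partial^*\big((I-\Omega)(J^{-1})^*\big)-\D U(X+h).
\]
By Lemma~\ref{calc}, $\Psi$ is real analytic with values in $n$-tuples in $H^{26}$. These tuples are self-adjoint, because all the matrix entries are fixed by $\dagger$ and $\partial_i^*(u^\dagger)=(\partial_i^*u)^*$. Clearly $\Psi(0,V)=0$.

The linear term of $(I-\Omega)(J^{-1})^*$ is $-\Omega-(\Jac h)^*=-\Jac h$, and $\partial^*\Jac h=\Delta h$. So the derivative of $\Psi$ in $h$ at $(0,V)$ is $-\mathcal A$. As a map from $H^{28}$ to $H^{26}$, the operator $\mathcal A$ is a compact perturbation of the isomorphism $1+\Delta$. It is injective, hence invertible. The analytic implicit function theorem gives $h_U$, with $h_V=0$ and $\Psi(h_U,U)=0$. Put $Y_U=X+h_U$.

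\emph{Step 2: the added term vanishes.} Let $g=\zeta-\D U(Y_U)$. The modified equation says that $g=\delta^*\Omega$. By Lemma~\ref{schwarz}, the matrix $\delta g=\delta\zeta-(\Jac\D U)(Y_U)$ is self-adjoint. Since $\Omega$ is skew-adjoint,
\[
\nt g^2=\Re\ip{\Omega}{\delta g}=0 .
\]

\emph{Step 3: conclusion.} Proposition~\ref{gen} now gives (2), and shows that $Y_U$ is a solution for $U$ with $\partial_U=\delta$. Item (3) follows from $\|J^{-1}-I\|\le C|U-V|$. The Laplacian of $Y_U$ is $L$, which has compact resolvent. Finally, the operator $\mathcal A$ associated with $Y_U$ depends continuously on $U$ as a map from $H^2$ to $H$. So it remains invertible near $V$.
\end{proof}

\subsection{Non-critical solutions}
We now compare Definition~\ref{noncrit} with the classical notion. Let $n=1$ and let $\mu$ be the law of a solution. Its Cauchy transform $G$ satisfies the loop equation $(2G-V')^2=-q$ for a real polynomial $q$. Hence $\mu$ has density $\rho=\frac1{2\pi}\sqrt{\max(q,0)}$. We call $\mu$ \emph{regular} if all zeros of $q$ in its support are simple. This says that the support consists of finitely many disjoint intervals, with $\rho$ positive inside and vanishing like a square root at the edges. No condition is imposed off the support.

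\begin{proposition}\label{ex}
\begin{enumerate}
\item If $\Jac\D V-cI$ is a sum of hermitian squares in $M_n(\Pol\otimes\Pol^{op})$ for some $c>0$, then every bounded solution for $V$ is non-critical.
\item For a solution with $n=1$, the following are equivalent: $\mu$ is regular; $\Delta$ has discrete spectrum; the solution is non-critical.
\item If $X'$ and $X''$ are free non-critical solutions, then $(X',X'')$ is a non-critical solution for the sum of their potentials.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) We have $\Jac\xi\ge c$, so the spectrum is discrete by \cite{D2}. A sum of squares acts positively on every bimodule, so $\mathcal A\ge c$.

(2) Here $\nt{\partial f}^2=\iint|\tilde f(x,y)|^2d\mu(x)d\mu(y)$. Suppose that $\mu$ is regular. On each interval $I$ of the support, $\mu$ is comparable to the semicircle law of $I$. Restricting the integral to $I\times I$, we see that the $H^1$ norm dominates the Sobolev norm of that semicircle law. The latter embeds compactly in $L^2$, so the spectrum is discrete.

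Let $\mathbf H$ be the Hilbert transform, so that $V'=2\pi\mathbf H\rho$ on the support. For a polynomial $h$, formula \eqref{lap} gives, inside the support,
\[
\mathcal Ah=\Big(V'h-2\int\tilde h(\cdot,y)\,d\mu(y)\Big)'=2\pi\big(\mathbf H(h\rho)\big)' .
\]
The function $h\rho$ is compactly supported and absolutely continuous, with derivative in $L^{3/2}$. With the unitary Fourier transform we therefore have
\[
\ip{\mathcal Ah}h=2\pi\int|k|\,|\widehat{h\rho}(k)|^2dk .
\]
If $h\in\ker\mathcal A$, approximate it by polynomials in $H^2$. Fatou's lemma gives $h\rho=0$. So the solution is non-critical.

Conversely, let $x_0$ be a multiple zero of $q$ in the support. If its order were two, then $2G-V'$ would continue analytically across $x_0$ with a simple zero, and $\rho$ would change sign. So $\rho(y)=O(|y-x_0|^{3/2})$ and $\int(y-x_0)^{-2}d\mu(y)<\infty$. Let $\chi$ be a smooth function supported in $[-1,1]$ with $\chi(0)=1$, and put $f_\varepsilon(x)=\chi((x-x_0)/\varepsilon)$. For $|x-x_0|\le\varepsilon$ we have $|\tilde f_\varepsilon(x,y)|\le C/|y-x_0|$. Since $\rho$ behaves like a power near $x_0$,
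\[
\nt{\partial f_\varepsilon}^2\le C\mu([x_0-\varepsilon,x_0+\varepsilon])\le C'\nt{f_\varepsilon}^2 .
\]
The vectors $f_\varepsilon/\nt{f_\varepsilon}$ are bounded in $H^1$ and tend weakly to $0$. So the spectrum is not discrete.

(3) Conjugate variables do not change when a free tuple is adjoined \cite{V}, so $(X',X'')$ is a solution. Apply \eqref{lap} to an alternating product of centered polynomials. By freeness, the terms of the last sum with cuts in two different factors vanish. So $\Delta$ acts as the sum of the Laplacians of the factors. Each factor contributes at least a fixed positive amount, and the spectrum is discrete.

The operator $\mathcal A$ has one diagonal block for $X'$ and one for $X''$. Consider the first. Let $H'=L^2(W^*(X'))$, and let $H_\circ$ be the closed span of the alternating words which begin and end in $X''$. Then $H=H'\oplus(H'\otimes H_\circ\otimes H')$, and this decomposition reduces the block. On the first summand it is the operator $\mathcal A$ of $X'$, which is injective. On the second it is the sum of $\Delta|_{H_\circ}$, which has a positive lower bound, and of $u\mapsto\Delta^\otimes u+(\Jac\xi')u$, acting on columns over $H'\otimes H'$.

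Taking adjoints, it remains to show that $\Delta^\otimes+R\ge0$ for any solution. Differentiating \eqref{adj} gives, for a polynomial tensor $v$,
\[
\partial_j\partial_i^*v=v\,\partial_j\xi_i+(\id\otimes\partial_i^*)(\partial_j\otimes\id)v+(\partial_i^*\otimes\id)(\id\otimes\partial_j)v .
\]
Hence, for a polynomial row $u$,
\[
0\le\nt{\partial^*u}^2=\ip{Ru}u+2\Re\sum_{i,j}\ip{(\partial_j\otimes\id)u_i}{(\id\otimes\partial_i)u_j}\le\ip{(R+\Delta^\otimes)u}u .\qedhere
\]
\end{proof}

\begin{corollary}[Weakly coupled multi-cut models]
Let $\mu_1,\dots,\mu_n$ be regular solutions for real polynomials $V_1,\dots,V_n$, with any numbers of cuts, and let $W=W^*\in\Pol$. For small $|\varepsilon|$ there is a solution $Y_\varepsilon$ for $\sum_iV_i(x_i)+\varepsilon W$, analytic in $\varepsilon$, with $Y_0$ distributed as the free product of the $\mu_i$. Moreover $(C^*(Y_\varepsilon),\tau)$ is the reduced free product of the algebras $(C(\operatorname{supp}\mu_i),\mu_i)$, and $W^*(Y_\varepsilon)\cong L(\mathbb F_n)$.
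\end{corollary}
\begin{proof}
By Proposition~\ref{ex}, Theorem~\ref{main2} applies to a free family with laws $\mu_i$. These laws are diffuse, so the family generates $L(\mathbb F_n)$.
\end{proof}

\begin{remark}
If some $\mu_i$ has two cuts, this $C^*$-algebra contains a non-trivial projection. It is then not the semicircular $C^*$-algebra. Proposition~\ref{ex} also shows that discreteness is not automatic for Lipschitz conjugate variables: it fails for $V=x^4/4-x^2$ and $\rho=\frac1{2\pi}x^2\sqrt{4-x^2}$.
\end{remark}

\section{Open questions}

\subsection{Discrete spectrum and free group factors}
For $n\ge2$, the algebras of Theorem~\ref{main1} share their main approximation and indecomposability properties with free group factors. We do not know whether they are all free group factors, or even whether they are all Connes embeddable.

\subsection{Matrix models}
Theorem~\ref{main2} preserves the traces of projections, so in a multi-cut model it deforms the law at fixed filling fractions. It would be interesting to know when the resulting law is the limit of the matrix model with the corresponding constraint, and whether it is locally unique under that constraint.

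\begin{thebibliography}{99}
\bibitem{AIM} Problem list of the workshop \emph{Free Analysis}, American Institute of Mathematics, 2006.
\bibitem{Bi} P. Biane, Free hypercontractivity, \emph{Comm. Math. Phys.} 184 (1997).
\bibitem{Bo} M. Bo\.zejko, Ultracontractivity and strong Sobolev inequality for $q$-Ornstein--Uhlenbeck semigroup, \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} 2 (1999).
\bibitem{CS} F. Cipriani and J.-L. Sauvageot, Derivations as square roots of Dirichlet forms, \emph{J. Funct. Anal.} 201 (2003).
\bibitem{Dab} Y. Dabrowski, A free stochastic partial differential equation, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50 (2014).
\bibitem{DGS} Y. Dabrowski, A. Guionnet and D. Shlyakhtenko, Free transport for convex potentials, arXiv:1701.00132.
\bibitem{dCH} J. De Canni\`ere and U. Haagerup, Multipliers of the Fourier algebras of some simple Lie groups and their discrete subgroups, \emph{Amer. J. Math.} 107 (1985).
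\bibitem{DT} D. DeTurck, Deforming metrics in the direction of their Ricci tensors, \emph{J. Differential Geom.} 18 (1983).
\bibitem{D1} C.-P. Diez, Obata's rigidity theorem in free probability, arXiv:2603.05466.
\bibitem{D2} C.-P. Diez, Convexity, the spectrum of free Laplacians and geometric consequences: a free KLS bound, arXiv:2610.22109.
\bibitem{GH} E. Guentner and N. Higson, Weak amenability of CAT(0)-cubical groups, \emph{Geom. Dedicata} 148 (2010).
\bibitem{GS} A. Guionnet and D. Shlyakhtenko, Free monotone transport, \emph{Invent. Math.} 197 (2014).
\bibitem{H} U. Haagerup, An example of a non nuclear $C^*$-algebra, which has the metric approximation property, \emph{Invent. Math.} 50 (1979).
\bibitem{Ham} R. Hamilton, Three-manifolds with positive Ricci curvature, \emph{J. Differential Geom.} 17 (1982).
\bibitem{J} D. Jekel, Conditional expectation, entropy, and transport for convex Gibbs laws in free probability, arXiv:1906.10051.
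\bibitem{JLS} D. Jekel, W. Li and D. Shlyakhtenko, Tracial smooth functions of non-commuting variables and the free Wasserstein manifold, \emph{Dissertationes Math.} 580 (2022).
\bibitem{JNP} D. Jekel, E. A. Nikitopoulos and F. Parraud, Asymptotic expansion for transport maps between laws of multimatrix models, arXiv:2604.03213.
\bibitem{KM} A. Kuijlaars and K. McLaughlin, Generic behavior of the density of states in random matrix theory and equilibrium problems in the presence of real analytic external fields, \emph{Comm. Pure Appl. Math.} 53 (2000).
\bibitem{MSW} T. Mai, R. Speicher and M. Weber, Absence of algebraic relations and of zero divisors under the assumption of full non-microstates free entropy dimension, \emph{Adv. Math.} 304 (2017).
\bibitem{OP1} N. Ozawa and S. Popa, On a class of II$_1$ factors with at most one Cartan subalgebra, \emph{Ann. of Math.} 172 (2010).
\bibitem{OP2} N. Ozawa and S. Popa, On a class of II$_1$ factors with at most one Cartan subalgebra II, \emph{Amer. J. Math.} 132 (2010).
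\bibitem{PS} T. Pytlik and R. Szwarc, An analytic family of uniformly bounded representations of free groups, \emph{Acta Math.} 157 (1986).
\bibitem{V} D. Voiculescu, The analogues of entropy and of Fisher's information measure in free probability theory V, \emph{Invent. Math.} 132 (1998).
\end{thebibliography}
\end{document}
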